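# A Short Proof of the Error Bound for Matrix Completion under Linear Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix can be completed from noisy samples by minimizing the nuclear norm of a linear transformation of it. Li, He, Yuan, Sun and Zhao bounded the reconstruction error of this method in terms of a dual certificate and the condition number of the transformation. We give a short, self-contained proof of their theorem, with the same assumptions and the same constant. It consists of one lower bound and one upper bound on the sine of a single angle, and it needs neither the subdifferential of the nuclear norm nor a growth lemma. For the identity transformation, it also removes the additive term from the bound of Candès and Plan.

## 1. Introduction

Low-rank matrix completion recovers the missing entries of a matrix from a few observed ones. Its best known convex method is nuclear norm minimization (NNM) [3]. Candès and Plan [2] showed that NNM is stable under noise when a strict dual certificate exists and sampling is injective on the tangent space.

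In computer vision, the matrix of low rank is often a regrouped or filtered version of the image. Li *et al.* [6] therefore introduced matrix completion under multiple linear transformations (MCMT), where the nuclear norm is applied to the transformed data. Their main result [6, Theorem 1] is an explicit bound on its reconstruction error.

We show that this bound is governed by one angle $\theta$, between the tangent space and the transformed error on the missing entries. The sampling assumption prevents $\sin\theta$ from being small. The certificate forces $\sin\theta$ to be small if the error is large. Our contributions are as follows:

- We prove [6, Theorem 1] from these two estimates, using only inner products and the singular value decomposition (SVD).
- We obtain a slightly smaller bound on the way, which also sharpens [2, Theorem 7].

### 1.1. Related works

We begin with the analysis of NNM. The closest work, and the shortest earlier proof of a bound of this kind that we know, is that of Candès and Plan [2, Lemma 4 and Theorem 7]. It rests on a growth lemma for the nuclear norm, which goes back to [3] and is derived from the subdifferential. Li *et al.* extend that lemma to linear transformations by the chain rule [6, Lemma 1]. From [2] we keep the opening step: split the error into observed and missing parts, and use the feasibility of the true matrix. Section 3.1 compares the remaining steps with those of [2]. Our comparison with the supplement of [6] is limited to its proof of Lemma 1.

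A second line of work treats general convex regularizers, through Bregman distances [5, 7] or sharp minima [4]. These results cover more models, but do not state the constant of [6]. The idea of moving a strict certificate in a direction normal to the tangent space belongs to this literature and to [3]; see in particular [7, Section 3].

Finally, the angle estimate is a case of the classical geometry of two subspaces. The same geometry gives the norm of an oblique projection as the cosecant of an angle [1]. We claim neither device as new. Our contribution is to combine them so that the intermediate lemmas disappear. No cited result is used in the proof.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A *unit* matrix has Frobenius norm one. For matrices of size $n_1\times n_2$, with $n=\min\{n_1,n_2\}$, we have

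$$
\|\mathbf X\|_2\le\|\mathbf X\|_F\le\sqrt n\,\|\mathbf X\|_2,
\qquad
\langle\mathbf G,\mathbf X\rangle\le\|\mathbf G\|_2\|\mathbf X\|_* . \tag{1}
$$

These follow from the SVD $\mathbf X=\sum_{i\le n}\sigma_i\mathbf u_i\mathbf v_i^\top$, since $\|\mathbf X\|_F^2=\sum_i\sigma_i^2$ and $\langle\mathbf G,\mathbf X\rangle=\sum_i\sigma_i\mathbf u_i^\top\mathbf G\mathbf v_i$.

Let $\mathcal Q:\mathbb R^{m_1\times m_2}\to\mathbb R^{n_1\times n_2}$ be a non-zero linear map with adjoint $\mathcal Q^\star$. Its unfolding $[\mathcal Q]_{\langle2\rangle}$ is the $m_1m_2\times n_1n_2$ matrix whose rows are the vectorized images $\mathcal Q(\mathbf e_i\mathbf e_j^\top)$. Thus $[\mathcal Q]_{\langle2\rangle}[\mathcal Q]_{\langle2\rangle}^\star$ is the matrix of $\mathcal Q^\star\mathcal Q$ in the standard basis.

**Definition 1** (Condition number). *Let $a=\|[\mathcal Q]_{\langle2\rangle}\|_2$, and let $b$ be the least non-zero singular value of $[\mathcal Q]_{\langle2\rangle}$. We put $\operatorname{cond}(\mathcal Q)=a/b$.*

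### 2.2. The completion model

Let $\mathcal P_\Omega$ keep the entries in the observed set $\Omega$ and set the others to zero. The true matrix is $\mathbf M_0$, its noisy version is $\mathbf Y$, and $\delta$ is the noise level:

$$
\|\mathcal P_\Omega(\mathbf Y-\mathbf M_0)\|_F\le\delta. \tag{2}
$$

With one transformation, MCMT solves

$$
\min_{\mathbf X\in\mathbb R^{m_1\times m_2}}\|\mathcal Q(\mathbf X)\|_*
\quad\text{s.t.}\quad
\|\mathcal P_\Omega(\mathbf X-\mathbf Y)\|_F\le\delta. \tag{3}
$$

Condition (2) is explicit in [2] and implicit in [6], where $\delta$ is the strength of the noise. It cannot be omitted: with all entries observed and $\delta=0$, the solution of (3) is $\mathbf Y$. For random noise, the results hold on the event (2).

## 3. Identifiability

We first prove the bound for one transformation, and then deduce the bound for several.

### 3.1. Single linear transformation

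Let $\mathcal Q(\mathbf M_0)=\mathbf U\mathbf D\mathbf V^\top$ be a compact SVD. The tangent space $\mathbb T$ consists of all matrices of the form $\mathbf U\mathbf X_1^\top+\mathbf X_2\mathbf V^\top$, and $\mathcal P_{\mathbb T}$ is the orthogonal projection onto it. Its orthogonal complement is

$$
\mathbb T^\perp=\{\mathbf X:\ \mathbf U^\top\mathbf X=0,\ \mathbf X\mathbf V=0\}.
$$

**Definition 2** (Dual certificate). *A dual certificate is a matrix $\mathbf\Lambda$ supported on $\Omega$ such that*

$$
\mathbf\Lambda=\mathcal Q^\star(\mathbf U\mathbf V^\top+\mathbf R_{\mathbf\Lambda}),
\qquad \mathbf R_{\mathbf\Lambda}\in\mathbb T^\perp,\qquad \|\mathbf R_{\mathbf\Lambda}\|_2\le1 .
$$

Every certificate in the sense of [6, Definition 2] has these properties.

**Assumption 1.** *The null spaces of $\mathcal Q$ and $\mathcal P_\Omega$ meet only in $0$.*

**Theorem 1** (Error bound for a single $\mathcal Q$; Li *et al.* [6]). *Suppose that (2) and Assumption 1 hold, and that*

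*i) there is a dual certificate with $r:=\|\mathbf R_{\mathbf\Lambda}\|_2<1$;*

*ii) $\mathcal P_{\mathbb T}\mathcal Q\mathcal P_\Omega\mathcal Q^\star\mathcal P_{\mathbb T}\succeq p\mathcal I$ on $\mathbb T$ for some $p>0$;*

*iii) $[\mathcal Q]_{\langle2\rangle}[\mathcal Q]_{\langle2\rangle}^\star$ is diagonal.*

*Then every solution $\hat{\mathbf M}$ of (3) satisfies*

$$
\|\hat{\mathbf M}-\mathbf M_0\|_F\le
2\delta\,\frac{\operatorname{cond}(\mathcal Q)}{1-\|\mathbf R_{\mathbf\Lambda}\|_2}
\sqrt{\frac{\min\{n_1,n_2\}\,\big(p+\|[\mathcal Q]_{\langle2\rangle}\|_2^2\big)}{p}} . \tag{4}
$$

*Proof.* Write $\hat{\mathbf M}-\mathbf M_0=\mathbf A+\mathbf B$, with $\mathbf A$ supported on $\Omega$ and $\mathbf B$ supported off $\Omega$. Since $\mathbf M_0$ is feasible, $\|\mathbf A\|_F\le2\delta$ and $\|\mathcal Q(\hat{\mathbf M})\|_*\le\|\mathcal Q(\mathbf M_0)\|_*$.

By *(iii)*, the map $\mathcal Q^\star\mathcal Q$ multiplies each entry by one of its eigenvalues. Off $\Omega$ these eigenvalues are non-zero by Assumption 1, so they are at least $b^2$. Hence

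$$
\mathcal P_\Omega\mathcal Q^\star\mathcal Q(\mathbf B)=0,
\qquad
\ell:=\|\mathcal Q(\mathbf B)\|_F\ge b\|\mathbf B\|_F . \tag{5}
$$

If $\mathbf B=0$, then (4) is clear, so assume $\mathbf B\ne0$. By (5), $\mathcal Q(\mathbf B)$ is non-zero and orthogonal to $\mathcal Q(\mathbf A)$, so $\mathcal Q(\hat{\mathbf M})\ne\mathcal Q(\mathbf M_0)$. Minimality then excludes $\mathcal Q(\mathbf M_0)=0$, and so $\mathbb T\ne\{0\}$. We can therefore write

$$
\mathbf Z:=\mathcal Q(\mathbf B)/\ell=\cos\theta\,\mathbf E+\sin\theta\,\mathbf N,
\qquad 0\le\theta\le\pi/2,
$$

with unit matrices $\mathbf E\in\mathbb T$ and $\mathbf N\in\mathbb T^\perp$ (take $\mathbf N=0$ if $\theta=0$).

**Lower bound on the angle.** The map $\mathcal P_\Omega\mathcal Q^\star$ has norm at most $a$, and it annihilates $\mathbf Z$ by (5). Also $\|\mathbf E-\cos\theta\,\mathbf Z\|_F^2=1-\cos^2\theta$. Thus *(ii)* gives

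$$
\sqrt p\le\|\mathcal P_\Omega\mathcal Q^\star(\mathbf E)\|_F
=\|\mathcal P_\Omega\mathcal Q^\star(\mathbf E-\cos\theta\,\mathbf Z)\|_F
\le a\sin\theta . \tag{6}
$$

**Upper bound on the angle.** Put

$$
\mathbf G=\mathbf U\mathbf V^\top+\mathbf R_{\mathbf\Lambda}+(1-r)\mathbf N .
$$

In orthonormal bases extending the columns of $\mathbf U$ and $\mathbf V$, this matrix is block diagonal. One block is the identity, and the other has spectral norm at most $r+(1-r)$. So $\|\mathbf G\|_2\le1$, $\|\mathbf G\|_F\le\sqrt n$ and $\langle\mathbf G,\mathcal Q(\mathbf M_0)\rangle=\|\mathcal Q(\mathbf M_0)\|_*$. By (1) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
0&\ge\|\mathcal Q(\hat{\mathbf M})\|_*-\|\mathcal Q(\mathbf M_0)\|_*
\ge\langle\mathbf G,\mathcal Q(\mathbf B)\rangle+\langle\mathbf G,\mathcal Q(\mathbf A)\rangle\\
&\ge\langle\mathbf\Lambda,\mathbf B\rangle+(1-r)\,\ell\sin\theta-2\delta a\sqrt n .
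\end{aligned} \tag{7}
$$

Here $\langle\mathbf\Lambda,\mathbf B\rangle=0$, because the two supports are disjoint.

Let $C=\operatorname{cond}(\mathcal Q)\sqrt n/(1-r)$, and note that $C\ge1$. Using (5), (7) and (6) in turn,

$$
\|\mathbf B\|_F\le\frac{\ell}{b}\le\frac{2\delta C}{\sin\theta}\le\frac{2\delta Ca}{\sqrt p}.
$$

Since $\mathbf A$ and $\mathbf B$ are orthogonal,

$$
\|\hat{\mathbf M}-\mathbf M_0\|_F\le2\delta\sqrt{1+\frac{C^2a^2}{p}}\le2\delta C\sqrt{\frac{p+a^2}{p}}, \tag{8}
$$

which is (4). □

**Comparison with the Candès–Plan argument.** The proof is shorter than that of [2] in two places.

First, consider the certificate. The route of [2] describes the subdifferential of the nuclear norm, chooses a subgradient attaining a dual norm, and derives the growth lemma. That lemma applies only to perturbations vanishing on $\Omega$, so a triangle inequality is then needed to remove the observed error. All of this is replaced by (7), which pairs the whole error with one explicit matrix. The only facts about norms that remain are those in (1), whose counterparts are also used in [2].

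Second, consider assumption *(ii)*. The route of [2] bounds the tangential part of the error by its normal part, and then recombines the two. Carried over to our setting, it yields $\tan\theta\ge\sqrt p/a$, and hence

$$
\|\hat{\mathbf M}-\mathbf M_0\|_F^2\le4\delta^2\big(1+C^2+C^2a^2/p\big).
$$

This exceeds the square of the right side of (4) by $4\delta^2$, so that argument as it stands does not reach Theorem 1. Estimate (6) bounds the sine directly. It avoids the recombination and saves the term $C^2$, which leaves room for the observed error in (8).

The saving is already visible for $\mathcal Q=\mathcal I$. Under the assumptions $r\le1/2$ and $\mathcal P_{\mathbb T}\mathcal P_\Omega\mathcal P_{\mathbb T}\succeq(p/2)\mathcal I$ on $\mathbb T$, the bound of [2, Theorem 7] is $4\delta\sqrt{(2+p)n/p}+2\delta$. The first inequality in (8) gives $2\delta\sqrt{1+8n/p}$, which is at most the first of those two terms.

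### 3.2. Extension to multiple $\mathcal Q$'s

With $K$ transformations, MCMT minimizes $\sum_{i=1}^K\|\mathcal Q_i(\mathbf X)\|_*$ under the constraint in (3). Following [6], we collect them into the block diagonal map

$$
\widetilde{\mathcal Q}(\mathbf X)=\operatorname{diag}\big(\mathcal Q_1(\mathbf X),\dots,\mathcal Q_K(\mathbf X)\big),
$$

and we let $n_1\times n_2$ be the size of its output.

**Corollary 1** (Error bound for multiple $\mathcal Q_i$'s; Li *et al.* [6]). *If the assumptions of Theorem 1 hold for $\widetilde{\mathcal Q}$, then every solution of MCMT satisfies (4) with $\widetilde{\mathcal Q}$ in place of $\mathcal Q$.*

*Proof.* The non-zero singular values of a block diagonal matrix are those of its blocks, counted with multiplicity. The objective therefore equals $\|\widetilde{\mathcal Q}(\mathbf X)\|_*$, and Theorem 1 applies. □

## 4. Conclusion

We proved the main error bound of Li *et al.* by estimating one angle from both sides. The sampling assumption gives the lower estimate (6), and an explicit perturbation of the certificate gives the upper estimate (7). The remaining assumptions on the transformation enter only through (5). The argument yields the original constant, as well as the slightly smaller bound in (8), for one transformation or for several.
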